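\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}

\title{Contiguous Envy-Free Allocations of Nearly Linearly Many Random Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that $m$ indivisible items on a line must all be divided among $n$ agents, with one contiguous block for each agent. We determine, up to a polylogarithmic factor, how many items are needed for exact envy-freeness when utilities are additive and drawn independently from a fixed nonatomic distribution on $[0,1]$. If $m\geq n(\log n)^C$, then with high probability a contiguous envy-free allocation exists and can be found in polynomial time. This also holds if each agent has her own distribution on $[0,1]$, provided that the variances are bounded away from zero and the algorithm is given the means. For a common nonatomic distribution, on the other hand, the probability of existence is exponentially small in $n$ whenever $m\leq cn\log n$. Hence contiguity strictly raises the known threshold of order $n\log n/\log\log n$ for uniform utilities. We also locate the threshold for proportionality under a common distribution, up to boundary cases.
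\end{abstract}

\section{Introduction}

When offices along a corridor or days in a calendar are divided, each recipient usually wants her share in one piece. This leads to the problem of partitioning a line of indivisible items into \emph{contiguous} blocks, one for each agent. Ideally the result is \emph{envy-free}, so that nobody prefers another block to her own. A weaker requirement is that it be \emph{proportional}, so that each of the $n$ agents obtains at least $1/n$ of her total utility.

Neither requirement can always be met. Suksompong \cite{Suksompong19} proved that both can be met approximately, and asked whether exactly fair contiguous allocations exist asymptotically when the utilities are random. Without contiguity, the answer is well understood. For uniformly distributed utilities, an envy-free allocation is likely to exist once the number $m$ of items is a large enough multiple of $n\log n/\log\log n$, and already from $m=2n$ if $n$ divides $m$ \cite{ManurangsiSu20,ManurangsiSu21}. These results work by giving each agent items that she values unusually highly. Contiguity removes most of this freedom. There are only $n-1$ cuts to choose, and all agents attach nearly the same value to a long block.

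In this paper, we show that nearly linearly many items are nevertheless enough. Throughout, utilities are additive, independent, and lie in $[0,1]$.

\begin{itemize}
\item Let every agent draw her utilities from a distribution of her own, with variance at least a fixed $\nu>0$. If $m\geq n(\log n)^C$, where $C$ depends only on $\nu$, then a contiguous envy-free allocation exists with high probability. Given the means, a polynomial-time algorithm finds one (Theorem~\ref{thm:main}).
\item For a common nonatomic distribution, there is $c>0$ such that a contiguous envy-free allocation is exponentially unlikely to exist for \emph{every} $m\leq cn\log n$, including multiples of $n$ (Theorem~\ref{thm:lower}).
\item For a common distribution with positive variance, the threshold for proportionality is the same with and without contiguity, apart from boundary cases (Theorem~\ref{thm:prop}).
\end{itemize}

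The first of these is our main result. The exponent $C$ is large, and we have not tried to optimize it. Table~\ref{table:summary} gives a comparison with the unconstrained setting.

\begin{table}
\begin{center}
\begin{tabular}{|l||c|c|}
\hline
 & Contiguous (this work) & Unconstrained \cite{ManurangsiSu20,ManurangsiSu21}\\ \hline\hline
Proportional: exists & $n\leq m\leq(2-\epsilon)n$ or $m\geq 2n$ & $m\geq n$\\ \hline
Envy-free: exists & $m\geq n(\log n)^C$ & $m\geq C'n\log n/\log\log n$,\\
 & & or $m\in\{2n,3n,\dots\}$\\ \hline
Envy-free: fails & every $m\leq cn\log n$ & some $m=\Theta(n\log n/\log\log n)$\\ \hline
\end{tabular}
\caption{Statements that hold with high probability for independent uniform utilities on $[0,1]$.}
\label{table:summary}
\end{center}
\end{table}

The proof of the main result starts by cutting the line into nearly equal slots and computing envy-free rents for them. We would like to collect these rents in items, by making expensive slots shorter. The difficulty is that moving a cut changes \emph{which} items a block contains. The resulting noise creates envy between agents who were nearly indifferent. We show that the rents can be chosen so that near-indifference is confined to a small set of slots. We then slide some of these slots a comparatively long way, in those cases where the noise from doing so favors the owner over her one close competitor. The advantage gained pays for the noise on all of the other delicate comparisons.

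\subsection{Related work}

A divisible cake always has a contiguous envy-free division \cite{Stromquist80}. For indivisible items, the approximation guarantee of \cite{Suksompong19} was strengthened to envy-freeness up to one item by Bil\`o et al.\ \cite{BiloCaFl22} for at most four agents, and by Igarashi \cite{Igarashi23} in general. Deciding whether exact envy-freeness is attainable is NP-hard \cite{BouveretCeEl17}. Kawase et al.\ \cite{KawaseRoSa26} recently proved that for additive utilities it is PPAD-complete to find a contiguous allocation that is envy-free up to one item. Their reduction also relates the lengths of pieces to prices. Ch\`eze \cite{Cheze20} studied envy-free cake cutting on random instances, without the contiguity requirement.

The study of envy-freeness under random utilities began with Dickerson et al.\ \cite{DickersonGoKa14}. Manurangsi and Suksompong \cite{ManurangsiSu20,ManurangsiSu21} obtained the bounds in Table~\ref{table:summary}, and Bai and G\"olz \cite{BaiGo22} allowed agents to have different distributions. Our short argument for proportionality adapts the matching approach of \cite{Suksompong16}. We know of no earlier threshold bounds for contiguous envy-free allocations.

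Envy-free prices are dual solutions of an assignment problem \cite{ShapleySh71}, and can be computed from path lengths \cite{HalpernSh19}. Their distribution on random instances has been described through the tree of tight constraints; see Bell and Frieze \cite{BellFr23} and Mordant \cite{Mordant26}. In work on monetary subsidies, Wu \cite{Wu26} combined the matrix-tree theorem with a change of variables to ``choice shares''. The first step of Lemma~\ref{lem:regular} is a version of that computation, and we claim no novelty for it. The scarcity of near-indifference is related in spirit to the asymptotic essential uniqueness of optimal assignments, due to Aldous \cite{Aldous01}. We need a quantitative statement, which we prove directly.

\section{Preliminaries}

There are agents $N=\{1,\dots,n\}$, where $n\geq2$, and items $M=\{1,\dots,m\}$, numbered from left to right, where $m\geq 1$. Agent $i$ has utility $u_i(g)\geq0$ for item $g$ and $u_i(S)=\sum_{g\in S}u_i(g)$ for a set $S$. An \emph{allocation} is a partition $(M_1,\dots,M_n)$ of $M$, so no item may be discarded. It is \emph{contiguous} if every $M_i$ is an interval.

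\begin{definition}
An allocation is \emph{proportional} if $u_i(M_i)\geq u_i(M)/n$ for every $i$, and \emph{envy-free} if $u_i(M_i)\geq u_i(M_j)$ for every $i,j$.
\end{definition}

In a \emph{random instance}, the $u_i(g)$ are independent and $u_i(g)$ has distribution $\mathcal D_i$ on $[0,1]$. If all $\mathcal D_i$ equal $\mathcal D$, we speak of a \emph{common distribution}. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar F=1-F$ for any distribution function $F$.

We use two classical estimates.

\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoeffding63}. Consider $t$ variables in an interval of length $a$ that are independent or are sampled without replacement from a finite population. Their sum deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/(ta^2))$.
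\item \emph{Cram\'er's theorem} (see \cite{Petrov75,ChenFaSh13}). Let $S$ be a sum of $k$ i.i.d.\ bounded variables, standardized to mean $0$ and variance $1$. Then $\Pr[S>x]=\bar\Phi(x)\bigl(1+O((1+x^3)/\sqrt k)\bigr)$ for $0\leq x\leq k^{1/6}$. The implied constant depends only on an upper bound for the range and a positive lower bound for the variance of a summand.
\end{itemize}

\section{Proportionality}

In every allocation, some agent receives at most $\lfloor m/n\rfloor$ items. This is essentially the only obstacle to proportionality.

\begin{theorem}
\label{thm:prop}
Fix $\epsilon>0$ and a common distribution with mean $\mu$ and positive variance, and let $b$ be the maximum of its support. Let $m\geq n$ and $k=\lfloor m/n\rfloor$. The following hold w.h.p.\ as $n\to\infty$.
\begin{enumerate}
\item If $\mu m/n\leq(1-\epsilon)bk$, there is a contiguous proportional allocation.
\item If $\mu m/n\geq(1+\epsilon)bk$, there is no proportional allocation, contiguous or otherwise.
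\end{enumerate}
\end{theorem}

\begin{proof}
By Hoeffding's inequality, w.h.p.\ $|u_i(M)-\mu m|\leq\sqrt{m\log n}$ for all $i$. In the second case this gives $u_i(M)/n>bk$ for all $i$, so an agent with at most $k$ items is not satisfied.

In the first case, cut the line into $n$ blocks of $k$ or $k+1$ items. Join an agent to a block if its first $k$ items are worth at least $\tau=\mu m/n+\sqrt{m\log n}/n$ to her. These edges are independent, and we claim that their probability is bounded away from zero. Let $\sigma^2$ be the variance and $k_0$ a large constant. If $k\geq k_0$, then $\tau\leq\mu k+\sigma\sqrt k$ for large $n$, and the central limit theorem applies. If $k<k_0$, then $\tau\leq(1-\epsilon/2)bk$ for large $n$, and it suffices that each of the $k$ items be worth more than $(1-\epsilon/2)b$. A random bipartite graph with edge probability bounded away from zero has a perfect matching w.h.p.\ \cite{ErdosRe64}, and this matching gives the allocation.
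\end{proof}

\section{Envy-freeness}

Envy-freeness requires more items. We begin with the negative result.

\begin{theorem}
\label{thm:lower}
For every common nonatomic distribution there is $c>0$ such that, for large $n$ and all $m\leq cn\log n$, a contiguous envy-free allocation exists with probability at most $e^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
Rescale so that the maximum of the support is $1$, and let $U$ denote one utility. Almost surely all utilities are positive, so only partitions into $n$ nonempty intervals matter. Fix one, with lengths $\ell_1,\dots,\ell_n$. Let $q_j$ be the probability that interval $j$ is the favorite of a given agent, and put $w_j=nq_j$. Ties have probability zero, so $\sum_jw_j=n$. The intervals can be assigned without envy exactly when the favorites are distinct, which has probability
\begin{equation}
\label{eq:first}
n!\prod_jq_j\leq e\sqrt n\prod_jw_je^{-w_j}.
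\end{equation}
We will sum this bound over all partitions, using the fact that $w_j$ grows rapidly with $\ell_j$.

Since there is no atom at $1$, we can fix $\epsilon\in(0,1/2)$ with
\[
\theta:=2\Pr[U\geq1-2\epsilon]/\Pr[U>1/2]^2\leq1/100.
\]
Let $P_\ell(t)$ be the probability that $\ell$ items are worth more than $t$ in total. If $t\geq(1-\epsilon)\ell$, this event forces at least half of the items to be worth at least $1-2\epsilon$. By symmetry among the items, for such $t$,
\begin{equation}
\label{eq:ratio}
P_\ell(t)\leq2\Pr[U\geq1-2\epsilon]\,P_{\ell-1}(t-1)\leq\theta P_{\ell+1}(t).
\end{equation}
Let $\Lambda=\Theta(\log n)$ be the largest integer with $\Pr[U>1-\epsilon]^\Lambda\geq n^{-1/2}$, and choose $c$ so that $m\leq n\Lambda/4$. Put $s=\lceil n/\log^2n\rceil$, and let $\ell^*$ be the $s$th largest of $\ell_1,\dots,\ell_n$.

Suppose that $\ell_j<\ell\leq\min\{\ell_{j'},\ell^*,\Lambda\}$. Let $Y$ be the agent's largest utility for an interval other than $j,j'$. At least $s-2$ of these intervals have length at least $\ell$, so $\Pr[Y<(1-\epsilon)\ell]\leq(1-n^{-1/2})^{s-2}\leq n^{-3}$. Moreover, $q_j\leq\E P_{\ell_j}(Y)$ and $\E P_\ell(Y)\leq\E P_{\ell_{j'}}(Y)\leq q_j+q_{j'}$. Thus \eqref{eq:ratio} gives $q_j\leq\theta^{\ell-\ell_j}(q_j+q_{j'})+n^{-3}$, and hence
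\begin{equation}
\label{eq:gap}
w_j\leq2\theta^{\ell-\ell_j}w_{j'}+2n^{-2}.
\end{equation}

\emph{Partitions with $\ell^*\geq\Lambda$}: One of the $s$ longest intervals has $w_{j'}\leq\log^2n$. At least $n/2$ intervals have length at most $\Lambda/2$. By \eqref{eq:gap} with $\ell=\Lambda$, each of them has $w_j\leq n^{-\Omega(1)}$. So \eqref{eq:first} is at most $n^{-\Omega(n)}$, whereas there are only $\binom{m-1}{n-1}\leq e^{O(n\log\log n)}$ partitions.

\emph{Partitions with $\ell^*<\Lambda$}: Fix the multiset of lengths, for which there are $e^{O(\sqrt m)}=e^{o(n)}$ choices. Then $w_j=w(\ell_j)$ depends only on the length. Consider $\sum_\ell w(\ell)e^{-w(\ell)}$ over the distinct lengths $\ell\leq\ell^*$ that occur. The terms with $w(\ell)<1/n$ contribute $o(1)$. By \eqref{eq:gap}, any two of the other values $w(\ell)$ differ by a factor of at least $40$. At most one of them lies in $[1/8,5)$, and it contributes at most $1/e$. Those below $1/8$ contribute at most $0.13$ in total, and the rest at most $0.04$. The sum is therefore less than $0.6$.

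The intervals longer than $\ell^*$ can be positioned in the sequence in at most $n^s=e^{o(n)}$ ways, and their factors in \eqref{eq:first} are at most $1$. Summing freely over the lengths of the other intervals gives a total of at most $e^{o(n)}0.6^{n-s}=e^{-\Omega(n)}$.
\end{proof}

Our main result shows that this bound is tight up to a polylogarithmic factor. It allows distributions with atoms, such as random binary utilities, and $n$ may be fixed or growing.

\begin{theorem}
\label{thm:main}
For every $\nu>0$ there is $C$ with the following property. Suppose that each $\mathcal D_i$ has variance at least $\nu$ and that $m\geq n(\log n)^C$. Then a contiguous envy-free allocation exists w.h.p.\ as $m\to\infty$, uniformly in $n$ and the distributions. Moreover, a randomized algorithm that is given the utilities and the means of the $\mathcal D_i$ finds one w.h.p.\ using polynomially many arithmetic operations.
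\end{theorem}

The rest of this section contains the proof. Implied constants depend only on $\nu$, and $m$ is assumed large. Set
\[
k=\lfloor m/n\rfloor,\qquad A=3\sqrt{(\log m)/\nu},\qquad\lambda=\lceil(\log m)^{3+1/\nu}\rceil,\qquad C=551(3+1/\nu).
\]
Then $k\geq\lambda^{550}$, as one sees by considering $n\leq m^{1/20}$ and $n>m^{1/20}$ separately.

Divide the utilities of each agent by their mean, which is at least $\nu$. This does not affect envy-freeness. Utilities now lie in $[0,1/\nu]$ and have mean $1$ and variance $\sigma_i^2\in[\nu,1/\nu]$.

\subsection{Slots and prices}

Let $\bar x_j=\lfloor jm/n\rfloor$. \emph{Slot} $j$ consists of the items $\bar x_{j-1}+1,\dots,\bar x_j$, and its \emph{core} is the set of its first $k$ items. Define
\[
X_{ij}=\frac{u_i(\text{core }j)-k}{\sqrt k}+\xi_{ij},
\]
where the algorithm draws the $\xi_{ij}$ independently and uniformly from $[-k^{-1/4},k^{-1/4}]$. The $X_{ij}$ are independent, and those in row $i$ have a bounded density $f_i$ with distribution function $F_i$. Uniformly for $|x|\leq6A$,
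\begin{equation}
\label{eq:normal}
f_i(x)\sim\varphi(x/\sigma_i)/\sigma_i,\qquad F_i(x)\sim\Phi(x/\sigma_i),\qquad\bar F_i(x)\sim\bar\Phi(x/\sigma_i).
\end{equation}
Indeed, apply Cram\'er's theorem to both tails. For $|y|\leq7A$, the distribution function of $X_{ij}-\xi_{ij}$ at $y$ is $\Phi(y/\sigma_i)+O(A^3k^{-1/2}\varphi(y/\sigma_i))$. Now $f_i(x)$ is its difference quotient between the points $x\pm k^{-1/4}$, and $F_i(x)$ lies between its values at those points. This gives \eqref{eq:normal}. In particular, w.h.p.\ $|X_{ij}|\leq A$ for all $i,j$.

Compute a perfect matching of maximum $X$-weight, and let $o(j)$ be the \emph{owner} of slot $j$ in it. Choose a \emph{root} slot $r$ uniformly at random. Give the arc from slot $j$ to slot $j'$ the length $X_{o(j)j}-X_{o(j)j'}$. By optimality there is no negative cycle. Let the price $p_j$ be minus the distance from $r$ to $j$, and put $T_{o(j)}=X_{o(j)j}-p_j$. Then
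\[
s_{ij}:=T_i+p_j-X_{ij}\geq0\qquad\text{for all }i,j.
\]
Shift $T$ and $p$ by opposite constants so that $T_n=0$.

Let $\Gamma_j=\{i:s_{ij}=0\}$. The bipartite graph of pairs with $s_{ij}=0$ is connected by construction. It is almost surely acyclic, because $X$ has a density. Consequently $\Gamma_r$ consists of the owner of $r$, and the other sets $\Gamma_j$ are the edges of a spanning tree on $N$.

Conversely, take any $(T,p)$ with $T_n=0$ and all $s_{ij}\geq0$ whose sets $\Gamma_j$ have this form. Root the tree at the agent in $\Gamma_r$, and give each slot $j\neq r$ to the endpoint of $\Gamma_j$ farther from the root. By duality this is the unique optimal matching. Every slot is reached from $r$ along tight constraints, so $(T,p)$ is the output of our construction.

For fixed $r$ and $\Gamma$, the linear map from $(T_1,\dots,T_{n-1},p)$ to the $2n-1$ entries $X_{ij}$ with $i\in\Gamma_j$ has determinant $\pm1$, as one sees by removing leaves one at a time. Given $r$, the joint density of $(\Gamma,T,p)$ is therefore
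\begin{equation}
\label{eq:density}
\prod_{j}\Bigl(\prod_{i\in\Gamma_j}f_i(T_i+p_j)\prod_{i\notin\Gamma_j}F_i(T_i+p_j)\Bigr).
\end{equation}
Given $(r,\Gamma,T,p)$, the other entries $X_{ij}$ are independent, each with its original law conditioned to lie below $T_i+p_j$.

Call $(T,p)$ \emph{regular} if, for all $i,j$,
\[
|T_i|\leq2A,\qquad|p_j|\leq3A,\qquad\bar F_i(T_i+p_j)\leq(\log m)^{2+1/\nu}/n.
\]

\begin{lemma}
\label{lem:regular}
W.h.p.\ $(T,p)$ is regular.
\end{lemma}

\begin{proof}
We have $T_i=\max_j(X_{ij}-p_j)$, $T_n=0$, and $p_j=\max_i(X_{ij}-T_i)$. So the first two bounds hold whenever all $|X_{ij}|\leq A$. We prove the third in three steps.

\emph{Step 1} (cf.\ \cite{Wu26}). Let $Y$ be an independent copy of a column of $X$, and let $q_a(T)$ be the probability that $i=a$ maximizes $Y_i-T_i$. The map $q$ is continuously differentiable, and $-q$ is the gradient of the convex function $T\mapsto\E\max_i(Y_i-T_i)$. Integrating the $j$th factor of \eqref{eq:density} over $p_j$ gives $q_a(T)$ if $\Gamma_j=\{a\}$, and gives
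\[
c_{ab}(T):=\partial q_a/\partial T_b=\partial q_b/\partial T_a
\]
if $\Gamma_j=\{a,b\}$. Since $\sum_aq_a=1$, the Jacobian of $-q$ is the Laplacian matrix of the weights $c_{ab}$. Summing over $\Gamma$ and using the matrix-tree theorem, we find that $(T_1,\dots,T_{n-1})$ has density
\[
(n-1)!\sum_{\text{spanning trees}}\ \prod_{\text{edges }ab}c_{ab}(T)=(n-1)!\left|\det\frac{\partial(q_1,\dots,q_{n-1})}{\partial(T_1,\dots,T_{n-1})}\right|.
\]
If the gradient of a convex function agrees at two points, it is constant on the segment between them. Hence $q$ is injective on the set where this determinant is nonzero. By a change of variables, $q(T)$ has density at most $(n-1)!$ on a simplex of volume $1/(n-1)!$, so it is uniform. Thus $\Pr[q_i>x]=(1-x)^{n-1}$ for $x\in[0,1]$, and w.h.p.\ $q_i\leq4(\log m)/n$ for all $i$.

\emph{Step 2}. Condition on $\Gamma$ and on a $T$ with all $|T_i|\leq2A$, and let $\rho(x)=\sum_i\bar F_i(T_i+x)$. The density of $p_j$ is the $j$th factor of \eqref{eq:density} divided by its integral. By \eqref{eq:normal}, the interval $[3A,3A+1]$ contributes at least $m^{-O(1)}$ to this integral. On $[-3A,3A]$ the factor is $O(e^{-\rho(p_j)})$. A union bound now shows that w.h.p.\ $\rho(p_j)=O(\log m)$ for all $j$.

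\emph{Step 3}. Assume the conclusions obtained so far, and choose $p^*\in[-3A,3A]$ with $\rho(p^*)=1/2$. With probability at least $\bar F_i(T_i+p^*)/2$, agent $i$ is the only one with $Y_i-T_i>p^*$. Step 1 and \eqref{eq:normal} therefore give $\bar\Phi(z_i)\leq9(\log m)/n$, where $z_i=(T_i+p^*)/\sigma_i$.

The desired bound is immediate if $p_j\geq p^*$ or $n\leq18\log m$. Otherwise let $t=p^*-p_j$, define $z_0\leq\min_iz_i$ by $\bar\Phi(z_0)=9(\log m)/n$, and put $g(x)=\bar\Phi(z_0-x)/\bar\Phi(z_0)$. Log-concavity of $\bar\Phi$ gives
\[
g(t\sqrt\nu)\,\bar\Phi(z_i)\leq\bar\Phi(z_i-t/\sigma_i)\leq g(t/\sqrt\nu)\,\bar\Phi(z_0)\leq g(t\sqrt\nu)^{1/\nu}\,\bar\Phi(z_0).
\]
Summing the first inequality over $i$ yields $g(t\sqrt\nu)=O(\rho(p_j))=O(\log m)$. The other inequalities then give $\bar F_i(T_i+p_j)=O((\log m)^{1+1/\nu}/n)$.
\end{proof}

\subsection{Creating margins}

From now on we identify each agent with the slot she owns. For a price vector $p'$ and $i\neq j$, the \emph{margin} of the pair $(i,j)$ is $(X_{ii}-p'_i)-(X_{ij}-p'_j)$. Under $p$, the margin is $s_{ij}$.

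Each $j\neq r$ has a unique \emph{parent} $\pi(j)\neq j$ with $s_{\pi(j)j}=0$. The \emph{tree arcs} $\pi(j)\to j$ form a tree directed away from $r$. The \emph{height} of a vertex is the largest number of arcs in a directed tree path starting from it.

For $0<\delta\leq1/\lambda$, let $G_\delta$ be the directed graph with an arc $i\to j$ whenever $i\neq j$ and $s_{ij}\leq\delta$. Its arcs outside the tree are called \emph{extra}. Given $(r,\Gamma,T,p)$ with $(T,p)$ regular, the extra arcs appear independently. Writing $x=T_i+p_j$, we have
\begin{equation}
\label{eq:extra}
\Pr[i\to j\text{ is extra}]\leq\frac{F_i(x)-F_i(x-\delta)}{F_i(x)}=O(\delta A\bar F_i(x))\leq\frac{\delta\lambda}{n}.
\end{equation}
Here we used \eqref{eq:normal} and the bound $\varphi(z)/\Phi(z)=O((1+|z|)\bar\Phi(z))$, which holds for all real $z$.

Ties along short paths can be broken by small price changes. The next lemma shows that few vertices start a long path in the tree.

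\begin{lemma}
\label{lem:height}
Let $h\geq1$ be an integer, and let $V$ be the set of vertices of height greater than $h$. Conditional on the root, the matching, and a regular $(T,p)$,
\[
\E|V|=O\bigl(n\sqrt{\lambda/h}+\lambda h\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:density}, each tree rooted at $r$ has probability proportional to $\prod_{v\neq r}\omega_{\pi(v)v}$, where $\omega_{av}=f_a(T_a+p_v)/F_a(T_a+p_v)$. Define the \emph{type} of $a$ as $(\lfloor AT_a\rfloor,\lfloor A^2\sigma_a\rfloor)$. There are $O(A^4)\leq\lambda$ types. If $a,a'$ have the same type, then $(T_a+p_v)/\sigma_a$ and $(T_{a'}+p_v)/\sigma_{a'}$ have size $O(A)$ and differ by $O(1/A)$. The derivative of $\log(\varphi/\Phi)$ is $O(A)$ in this range, so $\omega_{av}=\Theta(\omega_{a'v})$.

For $v\neq r$, let $\mathcal F_v$ be the forest obtained by deleting the tree arc into $v$. Given $\mathcal F_v$, the parent of $v$ is chosen among the vertices $a$ outside the subtree of $v$, with probability proportional to $\omega_{av}$. If $v$ has height at least $h$, let $D_v$ be the set of those $a$ that have height greater than $h$ in $\mathcal F_v$. Otherwise let $D_v=\emptyset$. The set $D_v$ is determined by $\mathcal F_v$, and each $a\in D_v$ satisfies
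\[
\Pr[\pi(v)=a\mid\mathcal F_v]\geq\Omega(1/n)\cdot\Pr[\pi(v)\text{ has the type of }a\mid\mathcal F_v].
\]
Let $Z$ count the pairs $(v,a)$ such that $a\in D_v$ and $a$ has the type of $\pi(v)$. Summing the last inequality gives
\[
\E Z=O(n)\cdot\E|\{v:\pi(v)\in D_v\}|.
\]
The vertices of height at least $h$ form a subtree with at most $n/h$ leaves, because these leaves have disjoint sets of at least $h$ descendants. If $\pi(v)\in D_v$, then $v$ belongs to this subtree and has a sibling in it. In a rooted tree, the number of vertices with a sibling is at most twice the number of leaves. Hence $\E Z=O(n^2/h)$.

We now bound $Z$ from below. For each $a\in V$, fix a tree path $P_a$ with $h+1$ arcs starting at $a$, and let $v(a)$ be its second vertex. Take an unordered pair of distinct vertices in $V$ of the same type, and name them $a,a'$ so that $a$ is at least as far from the root as $a'$. Then $a'$ is outside the subtree of $v(a)$. So $(v(a),a')$ is counted by $Z$ unless $v(a)$ lies on $P_{a'}$. The map $a\mapsto v(a)$ is injective, so there are at most $(h+1)|V|$ exceptions, and different unordered pairs give different pairs $(v(a),a')$. By the Cauchy--Schwarz inequality over the types,
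\[
Z\geq\frac{|V|^2}{2\lambda}-(h+2)|V|.
\]
Thus $(\E|V|)^2\leq O(\lambda n^2/h)+2\lambda(h+2)\E|V|$, and the lemma follows.
\end{proof}

Let $Q(h,\delta)$ be the set of vertices at which a directed walk with $h+1$ arcs starts in $G_\delta$. Such a vertex either has height greater than $h$, or reaches the tail of an extra arc along at most $h$ tree arcs. Each extra arc accounts for at most $h+1$ vertices of the second kind. Conditional on regularity, Lemma~\ref{lem:height} and \eqref{eq:extra} give
\begin{equation}
\label{eq:Q}
\E|Q(h,\delta)|=O\bigl(n\sqrt{\lambda/h}+\lambda h+nh\delta\lambda\bigr).
\end{equation}

\begin{lemma}
\label{lem:margin}
There are prices $p'$ with $|p'_j-p_j|\leq\delta$ for all $j$ under which all margins are nonnegative, and the margin of $(i,j)$ is at least $\delta/(2h+2)$ unless $i\to j$ is an arc of $G_\delta$ with both ends in $Q(h,\delta)$.
\end{lemma}

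\begin{proof}
Let $H_j$ be the largest $t\leq h+1$ such that a walk with $t$ arcs starts at $j$ in $G_\delta$. Put $p'_j=p_j-\delta H_j/(2h+2)$. The margin of $(i,j)$ becomes $s_{ij}+\delta(H_i-H_j)/(2h+2)$. This is at least $\delta/2$ if $i\to j$ is not an arc. If it is an arc, then either $H_i\geq H_j+1$ or $H_i=H_j=h+1$.
\end{proof}

\subsection{Placing the cuts}

Let $W_i(x)=\sum_{g\leq x}(u_i(g)-1)$. By Hoeffding's inequality, w.h.p.
\begin{equation}
\label{eq:walk}
|W_i(x)-W_i(x')|\leq\sqrt{\lambda|x-x'|}\qquad\text{for all }i,x,x'.
\end{equation}
We will choose real displacements $y_0,\dots,y_n$ with $y_0=y_n=0$ and $\max_j|y_j|=o(k)$, and cut at $x_j=\bar x_j+\lfloor y_j\rfloor$. The owner of slot $j$ receives $M_j=\{x_{j-1}+1,\dots,x_j\}$. This is a contiguous allocation, and
\begin{equation}
\label{eq:value}
\begin{split}
u_i(M_j)={}&k+\sqrt kX_{ij}+(y_j-y_{j-1})\\
&+[W_i(x_j)-W_i(\bar x_j)]-[W_i(x_{j-1})-W_i(\bar x_{j-1})]+O(k^{1/4}).
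\end{split}
\end{equation}

When there are few agents, the prices can be converted directly into lengths.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n\leq m^{1/20}$]
Take $h=n$ and $\delta=1/(n\lambda^2)$. By \eqref{eq:extra}, w.h.p.\ there are no extra arcs, and then $Q(h,\delta)=\emptyset$. Lemma~\ref{lem:margin} gives prices $p'$ with all margins $\Omega(n^{-2}\lambda^{-2})$. Shift them to have sum zero, and put $y_j=-\sqrt k\sum_{t\leq j}p'_t$. Then $|y_j|=O(n\lambda\sqrt k)=o(k)$. By \eqref{eq:walk} and \eqref{eq:value}, for $i\neq j$,
\[
u_i(M_i)-u_i(M_j)\geq\Omega(\sqrt k\,n^{-2}\lambda^{-2})-O(k^{1/4}n^{1/2}\lambda).
\]
This is positive because $k\geq m^{0.9}$. All of the steps take polynomial time.
\end{proof}

From here on let $n>m^{1/20}$, so that $n$ exceeds every fixed power of $\lambda$. We apply Lemma~\ref{lem:margin} at two scales:
\[
(h_1,\delta_1)=(\lambda^2,\lambda^{-4}),\qquad(h_2,\delta_2)=(\lambda^{51},\lambda^{-77}).
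\]
A slot is \emph{flexible} if it is outside $Q(h_1,\delta_1)$, and \emph{critical} if it is in $Q(h_2,\delta_2)$. No slot is both. Write $G=G_{\delta_2}$, and call an arc of $G$ \emph{critical} if both of its ends are critical.

Let $\bar p$ be the average of the two price vectors, shifted to have sum zero. Then $|\bar p_j|=O(A)$, and the margins $\bar s_{ij}$ under $\bar p$ satisfy
\begin{equation}
\label{eq:margins}
\bar s_{ij}\geq
\begin{cases}
\Omega(\lambda^{-6})&\text{if $i$ or $j$ is flexible,}\\
\Omega(\lambda^{-128})&\text{if $i\to j$ is not a critical arc,}\\
0&\text{always.}
\end{cases}
\end{equation}

Set
\[
L=\lambda^{24},\qquad R=\lceil\sqrt k\,\lambda^{17}\rceil,\qquad B=c_1\sqrt R,
\]
where $c_1>0$ is a constant chosen in the proof of Lemma~\ref{lem:boost}. Fix a partition of the positions $1,\dots,n$ into \emph{segments} of between $3L$ and $6L$ consecutive positions. The first $L$ positions of a segment form its \emph{left ramp}, the last $L$ its \emph{right ramp}, and the rest its \emph{middle}.

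A critical slot is \emph{eligible} if it lies in the middle of its segment and is the only critical slot of that segment. Sliding an eligible slot $j$ to the right by $R$ items changes its value to agent $i$ by
\[
e_{ij}=[W_i(\bar x_j+R)-W_i(\bar x_j)]-[W_i(\bar x_{j-1}+R)-W_i(\bar x_{j-1})].
\]
A slot is \emph{clean} if no extra arc of $G$ enters it. A slot $j\neq r$ is \emph{boosted} if it is eligible and clean and
\[
e_{jj}-e_{\pi(j)j}\geq B.
\]
Finally, let $G'$ consist of the critical arcs that do not enter a boosted slot.

\begin{lemma}
\label{lem:boost}
For a suitable $c_1$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Every ramp contains at least $L/2$ flexible slots.
\item[(b)] The sum of $\bar p_j$ over any run of at most $6L$ consecutive slots has absolute value at most $\lambda^{13}$.
\item[(c)] There is no directed walk with $\lambda$ arcs in $G'$.
\end{enumerate}
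\end{lemma}

\begin{proof}
The cores are i.i.d., as are the utilities of one agent within a core. We may therefore generate them in three stages.
\begin{enumerate}
\item Draw $n$ cores without positions on the line. For each agent and core, reveal the multiset of her $k$ utilities and the perturbation $\xi$. Choose the root.
\item Place the cores in the $n$ positions in uniformly random order.
\item Arrange each multiset in an independent uniformly random order.
\end{enumerate}
The first stage determines the matching, the prices, the graph $G$, and which cores are flexible, critical, or clean.

\emph{First stage}: By \eqref{eq:Q} and Markov's inequality, w.h.p.\ at most $n/4$ slots are not flexible and at most $n\lambda^{-24.5}=o(n/L)$ are critical. By Hoeffding's inequality, w.h.p.\ every multiset has mean $1+O(\sqrt{\lambda/k})$ and variance at least $\nu/2$.

We next count directed paths in $G$, conditional on $(r,\Gamma,T,p)$ with $(T,p)$ regular. Let $\eta=\delta_2\lambda=\lambda^{-76}$. By \eqref{eq:extra}, the expected number of arcs entering a vertex is at most $1+\eta$. If we count these arcs only on the event that the vertex is not clean, the expectation is at most $2\eta$. Arcs entering different vertices are independent, so tracing paths backward gives the following bounds.
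\begin{itemize}
\item For $t\leq\lambda$, the expected number of paths with $t$ arcs is at most $n(1+\eta)^t\leq2n$.
\item Every cycle is a path closed by an extra arc. So the expected number of cycles with at most $\lambda$ arcs is at most $\lambda\cdot2n\cdot\eta/n=o(1)$.
\item The expected number of paths with $\lambda$ arcs, at least half of whose heads are not clean, is at most $2n\cdot2^\lambda(2\eta)^{\lambda/2}=o(1)$.
\end{itemize}
Hence w.h.p.\ $G$ has no cycle with at most $\lambda$ arcs, it has at most $m^2$ paths with $\lambda$ arcs, and each of these paths has at least $\lambda/2$ clean heads. Fix an outcome of the first stage with all of the properties above.

\emph{Second stage}: Hoeffding's inequality for sampling without replacement shows that (a) fails for a given ramp with probability $e^{-\Omega(L)}$, and that (b) fails for a given run with probability $e^{-\Omega(\lambda^2/A^2)}$. A union bound proves both statements.

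Fix a path of $\lambda$ critical arcs and a set $S$ of $\lceil\lambda/2\rceil$ clean heads on it. None of them is the root, since only extra arcs can enter the root. Place the critical cores outside $S$ first, and then those in $S$ one at a time. Call a segment occupied if it already contains a critical core. The occupied segments always cover $o(n)$ positions. So, whatever the history, the next core lands in the middle of an unoccupied segment with probability at least $1/4$, and in an occupied segment with probability $o(1)$.

By comparison with binomial variables, with probability $1-e^{-\Omega(\lambda)}$ there are at least $|S|/5$ landings of the first kind and at most $|S|/10$ of the second. Each landing of the second kind destroys the eligibility of at most one earlier core. So at least $\lambda/20$ members of $S$ end up eligible.

\emph{Third stage}: Fix the first two stages and an eligible $j\neq r$. The variable $Y=e_{jj}-e_{\pi(j)j}$ is a signed sum of four independent samples of size $R=o(k)$, each drawn without replacement from one of the multisets. Thus $|\E Y|=O(R\sqrt{\lambda/k})=o(\sqrt R)$, and $Y'=Y-\E Y$ satisfies $\E[(Y')^2]=\Theta(R)$. Hoeffding's inequality gives $\E[(Y')^4]=O(R^2)$. By H\"older's inequality,
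\[
\E\max\{Y',0\}=\frac12\E|Y'|\geq\frac{\E[(Y')^2]^{3/2}}{2\,\E[(Y')^4]^{1/2}}=\Omega(\sqrt R).
\]
The Paley--Zygmund inequality for $\max\{Y',0\}$ now gives $\Pr[Y\geq c_1\sqrt R]\geq c_1$ for some $c_1>0$ depending only on $\nu$.

These events are independent for different eligible slots, because they involve cores in different segments. Over the last two stages, the probability that no member of $S$ is boosted is therefore $e^{-\Omega(\lambda)}$. Since $m^2e^{-\Omega(\lambda)}=o(1)$, w.h.p.\ no path with $\lambda$ arcs survives in $G'$. Any other walk with $\lambda$ arcs would contain a cycle with at most $\lambda$ arcs. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $n>m^{1/20}$]
Assume \eqref{eq:walk} and the conclusions of Lemma~\ref{lem:boost}. Let $\psi_j<\lambda$ be the largest number of arcs in a path of $G'$ starting at $j$. Let $\chi_j$ be $1$ if $j$ is boosted and $0$ otherwise; terms $\chi_je_{ij}$ are zero in the latter case. We choose the displacements as follows.
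\begin{enumerate}
\item Give slot $j$ the intended change of length
\[
d_j=-\sqrt k\,\bar p_j+\frac{B}{2\lambda}\psi_j-\chi_je_{jj}.
\]
\item For each segment $J$, let $R_J=R$ if $J$ contains a boosted slot and $R_J=0$ otherwise. Divide the amount $R_J$ equally among the flexible slots of the left ramp. Divide the amount $-R_J-\sum_{j\in J}d_j$ equally among the flexible slots of the right ramp. Let $z_j$ be the amount that slot $j$ receives, with $z_j=0$ for all other slots.
\item Put $y_j=\sum_{t\leq j}(d_t+z_t)$.
\end{enumerate}

By \eqref{eq:walk}, $d_j=-\sqrt k\,\bar p_j+O(\sqrt{\lambda R})$, and $\sqrt{\lambda R}=O(k^{1/4}\lambda^9)$. By Lemma~\ref{lem:boost}(b), the sum of $d_j$ over any initial part of a segment is therefore
\[
O(\sqrt k\,\lambda^{13}+Lk^{1/4}\lambda^9)=O(\sqrt k\,\lambda^{13}).
\]
The displacement is zero at the end of every segment, so $y_n=0$. It also follows that $|y_j|=O(R)=o(k)$ everywhere and, by Lemma~\ref{lem:boost}(a), that $|z_j|=O(R/L)=O(\sqrt k\,\lambda^{-7})$. Hence \eqref{eq:value} gives, for all $i,j$,
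\begin{equation}
\label{eq:coarse}
u_i(M_j)=k+\sqrt k(X_{ij}-\bar p_j)+z_j+O(k^{1/4}\lambda^9).
\end{equation}

For critical $j$ we can be more precise. If $j$ is boosted, it lies between the ramps of a segment with $R_J=R$. If not, its segment has $R_J=0$, since a boosted slot is the only critical slot of its segment. In both cases $z_j=0$, and both $y_{j-1}$ and $y_j$ equal $\chi_jR+O(\sqrt k\,\lambda^{13})$. By \eqref{eq:walk} and \eqref{eq:value},
\begin{equation}
\label{eq:fine}
u_i(M_j)=k+\sqrt k(X_{ij}-\bar p_j)+\frac{B}{2\lambda}\psi_j-\chi_j(e_{jj}-e_{ij})+O(k^{1/4}\lambda^7).
\end{equation}

We now check that $\Delta=u_i(M_i)-u_i(M_j)$ is positive for all $i\neq j$.

\emph{Case 1}: $i$ or $j$ is flexible. By \eqref{eq:margins} and \eqref{eq:coarse},
\[
\Delta\geq\Omega(\sqrt k\,\lambda^{-6})-O(\sqrt k\,\lambda^{-7}+k^{1/4}\lambda^9)>0.
\]

\emph{Case 2}: Neither is flexible, and $i\to j$ is not a critical arc. Here $z_i=z_j=0$, so
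\[
\Delta\geq\Omega(\sqrt k\,\lambda^{-128})-O(k^{1/4}\lambda^9).
\]
This is positive because $k^{1/4}\geq\lambda^{137.5}$.

\emph{Case 3}: $i\to j$ is a critical arc. Applying \eqref{eq:fine} to both blocks and using $\bar s_{ij}\geq0$, we get
\[
\Delta\geq\frac{B}{2\lambda}(\psi_i-\psi_j)+\chi_j(e_{jj}-e_{ij})-O(k^{1/4}\lambda^7).
\]
If $j$ is not boosted, the arc belongs to $G'$, so $\psi_i\geq\psi_j+1$. If $j$ is boosted, then it is clean, so $i=\pi(j)$ and the first two terms sum to at least $B-B/2$. In either case they sum to at least $B/(2\lambda)=\Omega(k^{1/4}\lambda^{7.5})$, and again $\Delta>0$.

The allocation is therefore envy-free. Its construction requires a maximum-weight matching, a shortest-path computation, and dynamic programs for walks of polynomially bounded length. All of these take polynomial time.
\end{proof}

\section{Conclusion and Future Work}

For independent utilities from a common nonatomic distribution on $[0,1]$, the number of items needed for contiguous envy-freeness lies between $cn\log n$ and $n(\log n)^C$. Above the upper bound, an exactly envy-free allocation can be found efficiently with high probability, although even envy-freeness up to one item is PPAD-hard in the worst case. Several questions remain.

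\begin{itemize}
\item Is the threshold $\Theta(n\log n)$? We conjecture that it is. Our construction needs every segment to behave typically, so reaching $n\log n$ would seem to require a way of repairing exceptional segments.
\item What is the threshold for distributions with atoms? Theorem~\ref{thm:main} covers them, but Theorem~\ref{thm:lower} does not extend to them: for fair coin flips and $m=n$, w.h.p.\ every agent can be matched to an item of utility $1$.
\item Does a nearly linear bound hold when the utilities of nearby items are correlated, as one would expect for neighboring offices or consecutive days?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Aldous01}
D.~J. Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures \& Algorithms}, 18(4):381--418, 2001.

\bibitem{BaiGo22}
Y.~Bai and P.~G\"olz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. In \emph{Proceedings of IJCAI}, pages 53--59, 2022.

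\bibitem{BellFr23}
T.~Bell and A.~Frieze. Solving a random asymmetric TSP exactly in quasi-polynomial time w.h.p. arXiv:2308.02946, 2023.

\bibitem{BiloCaFl22}
V.~Bil\`o, I.~Caragiannis, M.~Flammini, A.~Igarashi, G.~Monaco, D.~Peters, C.~Vinci, and W.~S. Zwicker. Almost envy-free allocations with connected bundles. \emph{Games and Economic Behavior}, 131:197--221, 2022.

\bibitem{BouveretCeEl17}
S.~Bouveret, K.~Cechl\'arov\'a, E.~Elkind, A.~Igarashi, and D.~Peters. Fair division of a graph. In \emph{Proceedings of IJCAI}, pages 135--141, 2017.

\bibitem{ChenFaSh13}
L.~H.~Y. Chen, X.~Fang, and Q.-M. Shao. From Stein identities to moderate deviations. \emph{Annals of Probability}, 41(1):262--293, 2013.

\bibitem{Cheze20}
G.~Ch\`eze. Envy-free cake cutting: A polynomial number of queries with high probability. arXiv:2005.01982, 2020.

\bibitem{DickersonGoKa14}
J.~P. Dickerson, J.~Goldman, J.~Karp, A.~D. Procaccia, and T.~Sandholm. The computational rise and fall of fairness. In \emph{Proceedings of AAAI}, pages 1405--1411, 2014.

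\bibitem{ErdosRe64}
P.~Erd\H{o}s and A.~R\'enyi. On random matrices. \emph{Publications of the Mathematical Institute of the Hungarian Academy of Sciences}, 8:455--461, 1964.

\bibitem{HalpernSh19}
D.~Halpern and N.~Shah. Fair division with subsidy. In \emph{Proceedings of SAGT}, pages 374--389, 2019.

\bibitem{Hoeffding63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{Igarashi23}
A.~Igarashi. How to cut a discrete cake fairly. In \emph{Proceedings of AAAI}, 2023.

\bibitem{KawaseRoSa26}
Y.~Kawase, B.~Roy, and M.~A. Sanpui. PPAD-completeness of contiguous envy-free cake cutting with additive valuations. arXiv:2610.19690, 2026.

\bibitem{ManurangsiSu20}
P.~Manurangsi and W.~Suksompong. When do envy-free allocations exist? \emph{SIAM Journal on Discrete Mathematics}, 34(3):1505--1521, 2020.

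\bibitem{ManurangsiSu21}
P.~Manurangsi and W.~Suksompong. Closing gaps in asymptotic fair division. \emph{SIAM Journal on Discrete Mathematics}, 35(2):668--706, 2021.

\bibitem{Mordant26}
G.~Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.

\bibitem{Petrov75}
V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{ShapleySh71}
L.~S. Shapley and M.~Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1:111--130, 1971.

\bibitem{Stromquist80}
W.~Stromquist. How to cut a cake fairly. \emph{American Mathematical Monthly}, 87(8):640--644, 1980.

\bibitem{Suksompong16}
W.~Suksompong. Asymptotic existence of proportionally fair allocations. \emph{Mathematical Social Sciences}, 81:62--65, 2016.

\bibitem{Suksompong19}
W.~Suksompong. Fairly allocating contiguous blocks of indivisible items. \emph{Discrete Applied Mathematics}, 260:227--236, 2019.

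\bibitem{Wu26}
Z.~Wu. Asymptotic subsidies for envy-free allocation. arXiv:2610.10272, 2026.

\end{thebibliography}

\end{document}
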